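# When Waiting for the Lock Does Not Help: Lower Bounds for Scheduling Packets with XOS or Submodular Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online transmission of multi-part packets under a convex energy cost is studied in the locking model of Rajaraman, Vaze and Reddy. Each packet discloses on arrival its utility for every set of future slots, and a slot can be replanned until it is used. Let $B<\infty$ be the number of sub-packets that a slot carries before its marginal energy first rises. For fractionally subadditive (XOS) utilities, the optimal competitive ratio is shown to be exactly $1-(1+1/B)^{-B}$, even with randomization and unlimited computation. For these utilities the factor 2 is therefore optimal under every strictly convex energy function. For monotone submodular utilities, no randomized algorithm exceeds $1-1/e$, which is tight as $B\to\infty$. The previous bound for randomized algorithms was $4/5$. The hard inputs use packets with many sub-packets, whose utility depends on all the slots used.

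## I. Introduction

Consider a transmitter that receives packets over time and splits each into sub-packets. The quality and freshness of a packet at the receiver depend on the slots in which its sub-packets are sent, and a crowded slot costs extra energy. Rajaraman, Vaze and Reddy [1] introduced this tradeoff as the age and quality of information (AQI) problem. Its distinctive feature is *locking*: the plan for a slot may be revised freely until that slot occurs.

Two guarantees of $1/2$ are given in [1]. One is for packets with a single sub-packet and uses repeated maximum weight matching. The other is for monotone submodular objectives and uses a greedy rule that never revises a decision. This raises the question of how much can be gained by revising.

For an unrestricted objective, each arrival can be given bins of its own that lock at once, which leaves nothing to revise. AQI has more structure. Packets interact only through energy, and a packet's utility for all future slots is known when it arrives. A scheduler can therefore recompute an optimal plan for all known packets before every slot.

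This freedom defeats the usual lower bounds. The constructions for online matching [2], $b$-matching [3] and submodular welfare [4] require an immediate assignment of each arrival. If the slots lock after the last arrival, a scheduler with unlimited computation is optimal on such inputs.

The bounds known to survive locking come from single-part packets and unit-capacity slots. With hard deadlines, deterministic algorithms cannot exceed $(\sqrt5-1)/2\approx0.618$ [5], which is tight [6], and randomized algorithms cannot exceed $4/5$ [7]. Ashlagi et al. [8] obtain the same two bounds for bipartite matching with deadlines. We know of no stronger published bound for the utility classes studied here.

On the positive side, greedy displacement achieves $1/2$ for XOS bidders [9]. Exponential prices with free disposal approach $1-1/e$ at large capacities [10], [11]. In these algorithms a bidder chooses once and can afterwards only lose items.

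### A. Contributions

Let $\rho_B=1-(1+1/B)^{-B}$, so that $\rho_1=1/2$ and $\rho_B\uparrow1-1/e$.

- For XOS utilities and every convex, nonlinear energy function, no randomized algorithm exceeds $\rho_B$ (Theorem 1). A deterministic algorithm in which each packet chooses only once attains $\rho_B$ (Proposition 1). Replanning and randomization thus give no worst-case gain.
- For monotone submodular utilities, and even for coverage utilities, no randomized algorithm exceeds $1-1/e$ (Theorem 2). This determines the optimal ratio up to $O(1/B)$.

The main new ingredient is Lemma 1. It shows that a scheduler which may postpone every decision still cannot steer a packet away from future arrivals.

The other ingredients have known origins. Nested time scales are used by Canetti and Irani [12], and shrinking sets of contested resources appear in [2], [4]. Our coverage function is a partition system in the style of Feige [13], and coverage constructions with growing weights appear in [14]. The constant $\rho_B$ is that of deterministic $b$-matching [3]. Proposition 1 adapts [10], [11] to convex energy.

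## II. System Model

Time is slotted. Packet $p$ arrives at the start of slot $A_p$ and discloses a number $k_p$ of sub-packets and a utility function $V_p$. The scheduler sends one of its sub-packets in each slot of a set $S_p\subseteq\{A_p,A_p+1,\dots\}$, where $|S_p|\le k_p$. Section V-A allows several sub-packets of one packet in the same slot. The content of slot $t$ is decided only in slot $t$.

Sending $x$ sub-packets in a slot costs $g(x)$, where $g$ is nondecreasing, convex and not linear, with $g(0)=0$. Write
$$c_i=g(i)-g(i-1),\qquad B=\max\{i:c_i=c_1\}.$$

**Problem 1.** With $x_t=|\{p:t\in S_p\}|$, maximize online
$$\sum_pV_p(S_p)-\sum_tg(x_t).$$

An algorithm has competitive ratio $r$ if its expected objective is at least $r\cdot\mathsf{OPT}$ on every finite input fixed in advance. Ratio $1/2$ is also called 2-competitive. Computation is unrestricted.

**Definition 1.** A utility $V$ is *XOS* if $V(S)=\max_v\sum_{t\in S}v_t$, where $v$ ranges over finitely many nonnegative, finitely supported vectors called clauses. It is a *coverage* function if each slot covers a subset of a finite weighted universe, and $V(S)$ is the weight covered by $S$.

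Coverage functions are monotone and submodular. Monotone submodular functions on a finite set with $V(\emptyset)=0$ are XOS [15]. An example in the spirit of AQI is $D_p(\sum_{t\in S}a_p(t))$, where $D_p$ is an increasing concave quality function with $D_p(0)=0$, and $a_p(t)\ge0$ measures freshness.

**Remark 1.** The running example of [1] charges a delay cost for the last slot used, and the resulting objective is asserted there to be monotone and submodular. This fails in general. If $s<t$ and slot $s$ has a positive delay charge, then adding $t$ is worth more once $s$ has been used. Energy can also make an increment negative. We therefore place the structural assumption directly on $V_p$ and treat energy separately.

We also use the *capacity problem*, in which there is no energy cost and a slot carries at most $B$ sub-packets. Its utilities are written $U_p$. Lemma 2 in Appendix A transfers lower bounds from it to Problem 1.

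## III. XOS Utilities

We first give the algorithm that the lower bound will match. For $w\ge0$, let $b(w)=|\{i\ge1:c_i\le w\}|$. This number is either $0$ or at least $B$, and may be infinite. Put $\pi_0\equiv1$, $\pi_\infty\equiv0$, and for $1\le b<\infty$,
$$\pi_b(N)=\frac{(1+1/b)^{\min\{N,b\}}-1}{(1+1/b)^b-1}.$$
Packets place bids in slots. If slot $t$ currently holds $N_t(w)$ bids greater than $w$, the score of a new bid $a$ is
$$u_t(a)=\int_0^a\bigl(1-\pi_{b(w)}(N_t(w))\bigr)\,dw .$$

**Algorithm 1**

1. When $p$ arrives, choose a clause $v$ of $V_p$ and a set $R$ of at most $k_p$ slots, none before $A_p$, to maximize $\sum_{t\in R}u_t(v_t)$. Place the bid $v_t$ in each $t\in R$. Simultaneous arrivals are processed one at a time.
2. In slot $t$, send a sub-packet for the $i$-th highest bid if and only if that bid exceeds $c_i$.

**Proposition 1.** For Problem 1 with XOS utilities, Algorithm 1 has competitive ratio $\rho_B$.

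**Theorem 1.** For every $g$ as in Section II, no randomized online algorithm for Problem 1 with XOS utilities has competitive ratio greater than $\rho_B$.

Both of our lower bounds use the following random input to the capacity problem. Fix an integer $n\ge2$, and put
$$L=n^2,\qquad\theta=1-1/n,\qquad\Gamma=\mathbb Z_n^{\,n}.$$

1. **Slots.** The horizon consists of $n^L$ frames. A frame is a run of consecutive slots, one for each element of $(\mathbb Z_n\times\Gamma)^L$, in a fixed order. Thus each slot has a *row* $r_\ell\in\mathbb Z_n$ and a *tag* $s_\ell\in\Gamma$ for every level $\ell=1,\dots,L$. Let $M$ be the total number of slots.
2. **Phases.** The whole horizon is the only phase of level 1. Each phase of level $\ell$ is cut into $n$ consecutive *steps* of equal length. Each step is a phase of level $\ell+1$ if $\ell<L$, and a frame if $\ell=L$.
3. **Keys.** Each phase $I$ has an independent uniform key $\kappa^I\in\Gamma$. A slot in step $j$ of a level-$\ell$ phase $I$ is *marked at level $\ell$* if $r_\ell=\kappa^I_j$. Its *depth* is the least level at which it is marked, or $L+1$ if there is none.
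4. **Packets.** At the start of each level-$\ell$ phase $I$, there arrive $B$ packets of each *name* $i\in\Gamma$. Such a packet $p$ has a *pattern* $P_p(\gamma)$ for every $\gamma\in\Gamma$. A slot in step $j$ of $I$ belongs to $P_p(\gamma)$ exactly when
$$\text{depth}\ge\ell,\qquad r_\ell=\gamma_j,\qquad s_\ell=i+\gamma .$$
All patterns of $p$ have the same size, which we take as $k_p$.

Four facts follow from the construction.

**(F1)** Fix the keys and choose a uniform slot of a given frame. Its pairs $(r_\ell,s_\ell)$ are independent and uniform. It therefore has depth $\ell\le L$ with probability $\theta^{\ell-1}/n$, and depth $L+1$ with probability $\theta^L$.

**(F2)** The patterns of a packet have different tags, so they are disjoint. Each has $k_p/n$ slots in every step.

**(F3)** The patterns $P_p(\kappa^I)$ of the packets of a level-$\ell$ phase $I$ cover each depth-$\ell$ slot of $I$ exactly $B$ times, and cover nothing else. Sending every packet on this pattern is thus feasible. We call it the *key schedule*. In particular,
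$$\sum_{p\text{ of level }\ell}k_p=BM\theta^{\ell-1}/n. \tag{1}$$

**(F4)** The packets of a phase depend only on the key coordinates of the steps containing that phase. Hence no packet arriving before step $j$ of $I$ depends on $\kappa^I_j$.

For a packet $p$ of level $\ell$, define
$$x_p(\gamma)=\frac{|S_p\cap P_p(\gamma)|}{k_p},\qquad 
y_p(\gamma)=\frac{|\{t\in S_p\cap P_p(\gamma):\operatorname{depth}(t)=\ell\}|}{k_p}.$$
The second quantity counts only slots that no packet of a deeper level wants.

**Lemma 1.** For every randomized online algorithm and every packet $p$,
$$\mathbb E\bigl[\max_\gamma y_p(\gamma)\bigr]\le\sqrt{3/n}.$$

When a step begins, the new arrivals reveal which row is uncontested, and the scheduler may replan to use it. However, the tag of a slot ties it to one pattern of $p$, and that pattern prescribes the rows of all later steps. Collecting many uncontested slots in a single pattern would require predicting the rest of the key.

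Theorem 1 uses this input with the XOS utilities
$$U_p(S)=\max_\gamma|S\cap P_p(\gamma)|. \tag{2}$$

## IV. Submodular Utilities

A submodular utility gives substantial credit for slots taken from different patterns, so (2) must be replaced. We keep the input and give a packet of level $\ell$ the utility
$$U_p(S)=\theta^{-\ell}k_p\left(1-\prod_{\gamma\in\Gamma}\Bigl(1-\frac{|S\cap P_p(\gamma)|}{k_p}\Bigr)\right). \tag{3}$$
This is a coverage function. Its universe is $\prod_\gamma P_p(\gamma)$ with uniform weights, and a slot covers the tuples in which it occurs.

**Theorem 2.** For every $g$ as in Section II, no randomized online algorithm for Problem 1 with coverage utilities has competitive ratio greater than $1-1/e$.

A packet that spreads its sub-packets thinly over many patterns earns about $1-1/e$ of its full value. To earn more it must concentrate on a few patterns, and by Lemma 1 it then takes slots wanted by deeper packets. The weights $\theta^{-\ell}$ make this loss cancel the gain.

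Together with Proposition 1, Theorem 2 places the optimal randomized ratio for monotone submodular utilities in $[\rho_B,\,1-1/e]$. This interval has length $O(1/B)$.

## V. Special Cases and Variants

### A. Strictly Convex Energy

The Shannon cost $g(x)=2^{\mathsf bx}-1$ with $\mathsf b>0$, and the costs $x^\alpha$ with $\alpha>1$, all have $B=1$. The optimal ratio for XOS utilities is then exactly $1/2$.

This remains true if sub-packets of one packet may share a slot, as in [1]. In that version a clause is a list of at most $k_p$ bids, and slots may repeat. A packet earns the largest total that its transmissions can serve from one clause, at one bid per transmission. Both lower bounds persist, since repeated transmissions add no utility in the hard inputs.

For the guarantee, let $Z$ be the right side of (8) in Appendix D, viewed as a function of a set of bids. It is monotone and submodular. Let each packet bid the clause that increases $Z$ most, and transmit as in Algorithm 1. Write $G$ for the resulting bids, $G_{<p}$ for those placed before $p$, and $O=\bigcup_pO_p$ for the bids served by an optimal schedule. The algorithm earns at least $Z(G)$, and the greedy argument used in [1], [16] gives
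$$\mathsf{OPT}\le Z(G\cup O)\le Z(G)+\sum_p\bigl(Z(G_{<p}\cup O_p)-Z(G_{<p})\bigr)\le2Z(G).$$

### B. Lookahead

Theorems 1 and 2 also hold if every packet is announced $h$ slots early, for any fixed $h$. Append to each frame $h$ slots that belong to no pattern. All decisions about pattern slots in a step then precede the announcements for later steps. The proofs apply unchanged to the original $M$ slots.

## VI. Conclusions

For XOS packet utilities and convex, nonlinear energy, the optimal competitive ratio under locking is $1-(1+1/B)^{-B}$, and no replanning is needed to attain it. For monotone submodular utilities, the ratio cannot exceed $1-1/e$, and this is tight in the limit of large $B$.

The randomized submodular ratio at $B=1$ is only placed in $[1/2,1-1/e]$. Our hard packets have many sub-packets and do not always prefer earlier slots. The results therefore do not settle the single sub-packet problem of [1], or its example with a last-slot delay charge.

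## Appendix A: Proof of Theorem 1

Consider any online algorithm for the capacity problem with utilities (2), and let $\mathsf{ALG}$ be its value. By (1), the key schedule earns
$$\sum_pk_p=BM(1-\theta^L) \tag{4}$$
for every choice of keys.

Fix the keys and the algorithm's entire run. For each packet $p$, fix a pattern $Q_p$ attaining the maximum in $U_p(S_p)$. Let $X(t)$ be the number of packets $p$ with $t\in Q_p$ whose level is less than the depth of $t$.

A slot of $Q_p$ has depth at least the level of $p$. Separating equality from strict inequality, and using the capacity constraint,
$$\mathsf{ALG}\le\sum_pk_p\max_\gamma y_p(\gamma)+\sum_t\min\{B,X(t)\}. \tag{5}$$

We show that the last sum is at most $BM\rho_B$, however the patterns $Q_p$ were chosen. Fix a frame and draw a uniform slot $t$ from it. This draw is now the only randomness.

Exactly $B|\Gamma|$ packets belong to the level-$\ell$ phase containing the frame. For each of them, $Q_p$ prescribes one row and one tag in this frame. Let $\xi_\ell$ be the number whose prescribed pair equals the pair $(r_\ell,s_\ell)$ of $t$, except that $\xi_\ell=0$ if $t$ is marked at level $\ell$.

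By (F1), different levels are independent, the slot is marked at each level with probability $1/n$, and $\mathbb E\xi_\ell\le B/n$. Moreover,
$$X(t)=\sum_{\ell<\operatorname{depth}(t)}\xi_\ell .$$

Put $q=B/(B+1)$. For integers $j\ge0$, define
$$H(j)=B\bigl(1-q^{(B-j)^+}\bigr),\qquad\Phi(j)=\min\{B,j\}+H(j).$$
Direct calculation gives $\Phi(j+1)-\Phi(j)=H(j)/B$. Since $H$ is nonincreasing,
$$\Phi(j+\xi)\le\Phi(j)+\xi H(j)/B\qquad\text{for integers }\xi\ge0.$$

Expose the levels in increasing order, and let $j$ be the running sum of the $\xi_\ell$. Use the potential $\Phi(j)$ until the first mark, and freeze it at $\min\{B,j\}$ when that mark occurs. At any level reached without a mark, its expected change is at most
$$\frac Bn\cdot\frac{H(j)}B-\frac1nH(j)=0 .$$
The potential starts at $H(0)=B\rho_B$ and ends at no less than $\min\{B,X(t)\}$. Hence the average of $\min\{B,X(t)\}$ over each frame is at most $B\rho_B$, as claimed.

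Now take expectations in (5) over the keys and the algorithm's coins. By Lemma 1, (4) and $\theta^L\le e^{-n}$,
$$\frac{\mathbb E[\mathsf{ALG}]}{BM(1-\theta^L)}\le\sqrt{3/n}+\frac{\rho_B}{1-e^{-n}} .$$
Some fixed choice of keys satisfies the same bound, and on it $\mathsf{OPT}$ is at least the denominator. Letting $n\to\infty$ and applying Lemma 2 proves the theorem. ∎

**Lemma 2.** Let $\mathcal F$ be a finite family of inputs to the capacity problem with XOS (respectively, coverage) utilities. If Problem 1 has an algorithm of ratio $r\ge0$ for that utility class, then the capacity problem has an algorithm of ratio $r$ on $\mathcal F$.

*Proof.* Let $T$ be a common horizon for $\mathcal F$. Choose $\eta>0$ so that $\eta U_p(\{t\})\le c_{B+1}-c_1$ for all packets and slots occurring in $\mathcal F$. Set
$$V_p(S)=c_1|S\cap[A_p,T]|+\eta U_p(S).$$
Scaling and adding a nonnegative additive function preserve both utility classes. A schedule within the horizon that respects capacity has objective $\eta\sum_pU_p(S_p)$. The new optimum is therefore at least $\eta$ times the old one.

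Simulate the given algorithm on the utilities $V_p$. Omit transmissions after $T$, and keep at most $B$ transmissions in each earlier slot. This can be done online.

An omission after $T$ loses no utility. Removing a sub-packet from a slot with more than $B$ saves at least $c_{B+1}$. By subadditivity, it loses at most $c_1+\eta U_p(\{t\})\le c_{B+1}$. The objective thus never decreases, and dividing by $\eta$ gives the claim. ∎

## Appendix B: Proof of Lemma 1

Let $p$ belong to the level-$\ell$ phase $I$. Let $z_{\gamma j}$ be the number of slots of $S_p\cap P_p(\gamma)$ in step $j$, divided by $k_p$. By (F2) and $|S_p|\le k_p$,
$$0\le z_{\gamma j}\le1/n,\qquad\sum_{\gamma,j}z_{\gamma j}\le1 .$$

Let $\chi_{\gamma j}$ indicate that $\gamma_j=\kappa^I_j$. A slot of $P_p(\gamma)$ in step $j$ has depth $\ell$ exactly when $\chi_{\gamma j}=1$. Thus $y_p(\gamma)=\sum_jz_{\gamma j}\chi_{\gamma j}$, and
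$$y_p(\gamma)^2\le\sum_jz_{\gamma j}\Bigl(\frac1n+\frac2n\sum_{j'>j}\chi_{\gamma j'}\Bigr).$$

The variable $z_{\gamma j}$ is determined by the end of step $j$. By (F4), it is independent of $\kappa^I_{j'}$ for every $j'>j$. Hence $\mathbb E[z_{\gamma j}\chi_{\gamma j'}]=\mathbb E[z_{\gamma j}]/n$. Summing over $\gamma$,
$$\mathbb E\bigl[\max_\gamma y_p(\gamma)^2\bigr]\le\sum_\gamma\mathbb E\bigl[y_p(\gamma)^2\bigr]\le\frac3n\sum_{\gamma,j}\mathbb E[z_{\gamma j}]\le\frac3n .$$
Jensen's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 2

Consider the capacity problem with utilities (3), and put $W=BM/(n-1)$. By (1), the full values $\theta^{-\ell}k_p$ of the packets of each level sum to $W$. The key schedule therefore earns $LW$.

For the analysis, assign slot $t$ the price
$$\lambda(t)=\begin{cases}\theta^{-d}/e,&\text{if $t$ has depth }d\le L,\\ \theta^{-L},&\text{if $t$ has depth }L+1.\end{cases}$$
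Write $\lambda(S)=\sum_{t\in S}\lambda(t)$. Since each slot is used at most $B$ times, (F1) gives
$$\sum_p\lambda(S_p)\le B\sum_t\lambda(t)=LW/e+(n-1)W .$$
Add to this the inequalities of Lemma 3 below for all packets, and apply Lemma 1. The result is
$$\frac{\mathbb E[\mathsf{ALG}]}{LW}\le\frac1e+\frac{n-1}L+1-\frac2e+\sqrt{3/n}\le1-\frac1e+\frac1n+\sqrt{3/n}.$$
Some fixed choice of keys satisfies the same bound. Letting $n\to\infty$ and applying Lemma 2 proves the theorem. ∎

**Lemma 3.** For every choice of keys, every packet $p$ of level $\ell$, and every $S_p$ with $|S_p|\le k_p$,
$$U_p(S_p)-\lambda(S_p)\le\theta^{-\ell}k_p\Bigl(1-\frac2e+\max_\gamma y_p(\gamma)\Bigr).$$

*Proof.* Abbreviate $k=k_p$, $x_\gamma=x_p(\gamma)$ and $y_\gamma=y_p(\gamma)$. For $0\le u\le1$, define
$$\zeta(u)=\int_0^u\min\Bigl\{e,\frac1{1-s}\Bigr\}\,ds .$$
Thus $\zeta(u)=-\ln(1-u)$ for $u\le1-1/e$, and $\zeta(u)=2-e+eu$ for larger $u$. The function is convex, with $\zeta(u)\ge u$ and $\zeta'(u)\le1+eu$.

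*Utility.* We claim that
$$1-\prod_\gamma(1-x_\gamma)\le1-\frac2e+\frac1e\sum_\gamma\zeta(x_\gamma). \tag{6}$$
If every $x_\gamma\le1-1/e$, this is the tangent inequality $1-e^{-z}\le1-2/e+z/e$ with $z=\sum_\gamma\zeta(x_\gamma)$.

Otherwise $x_\beta>1-1/e$ for some $\beta$. The left side of (6) is then at most $x_\beta+\frac1e\sum_{\gamma\ne\beta}x_\gamma$. The claim follows from $x_\beta=1-2/e+\zeta(x_\beta)/e$ and $x_\gamma\le\zeta(x_\gamma)$.

*Price.* Call $e\theta^\ell\lambda(t)$ the relative price of $t$. It equals $\theta^{-h}$ at depth $\ell+h\le L$, and is at least $e$ at depth $L+1$.

Fix a pattern of $p$. Within a frame, membership in it depends only on the coordinates of levels at most $\ell$. By (F1), for $h\le L-\ell$, at most $k(1-\theta^h)$ of its slots have depth in $(\ell,\ell+h]$.

Order the pattern's slots of depth greater than $\ell$ by increasing relative price. Suppose the $j$-th has relative price $a<e$. Then $a=\theta^{-h}$ for some $h\le L-\ell$, and all earlier slots also have depth at most $\ell+h$. Hence $j\le k(1-1/a)$.

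In every case, the $j$-th relative price is therefore at least $\zeta'(j/k)$. Since $\zeta'$ is nondecreasing, any $uk$ of these slots have total relative price at least $k\zeta(u)$.

Slots of depth $\ell$ have relative price 1. So the total relative price of $S_p\cap P_p(\gamma)$, divided by $k$, is at least
$$y_\gamma+\zeta(x_\gamma-y_\gamma)\ge y_\gamma+\zeta(x_\gamma)-y_\gamma\zeta'(x_\gamma)\ge\zeta(x_\gamma)-ex_\gamma y_\gamma .$$
The patterns are disjoint and $\sum_\gamma x_\gamma\le1$, so
$$\lambda(S_p)\ge\theta^{-\ell}k\Bigl(\frac1e\sum_\gamma\zeta(x_\gamma)-\max_\gamma y_\gamma\Bigr). \tag{7}$$
Multiplying (6) by $\theta^{-\ell}k$ and subtracting (7) proves the lemma. ∎

## Appendix D: Proof of Proposition 1

Let $N_t(w)$ and $u_t$ denote their final values, and abbreviate $\pi_t(w)=\pi_{b(w)}(N_t(w))$. We use the convention $\infty\cdot0=0$.

Each packet's utility is at least the sum of its transmitted bids, because they come from one clause. If the bids in a slot are $a_1\ge a_2\ge\cdots$, the transmitted bids minus the energy equal $\sum_i(a_i-c_i)^+$. Therefore
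$$\mathsf{ALG}\ge\sum_t\int_0^\infty\min\{N_t(w),b(w)\}\,dw . \tag{8}$$

Let $\alpha_p$ be the total score of the bids of $p$ when they were placed. Counting the bids above each height $w$ in their order of placement,
$$\sum_p\alpha_p=\sum_t\int_0^\infty\sum_{j=0}^{N_t(w)-1}\bigl(1-\pi_{b(w)}(j)\bigr)\,dw . \tag{9}$$

Take an optimal schedule with sets $S_p^*$ and loads $x_t^*$, and let $v^p$ be a clause attaining $V_p(S_p^*)$. Scores only decrease as bids are added, so $\sum_{t\in S_p^*}u_t(v^p_t)\le\alpha_p$. We also have
$$v^p_t\le u_t(v^p_t)+\int_0^\infty\pi_t(w)\,dw,\qquad g(x)=\int_0^\infty(x-b(w))^+\,dw .$$
For $0\le\pi\le1$, the inequality $x\pi-(x-b)^+\le b\pi$ holds. Summing over the optimal schedule thus gives
$$\mathsf{OPT}\le\sum_p\alpha_p+\sum_t\int_0^\infty b(w)\pi_t(w)\,dw . \tag{10}$$

For $1\le b<\infty$, summing a geometric series shows that
$$\sum_{j=0}^{N-1}\bigl(1-\pi_b(j)\bigr)+b\,\pi_b(N)=\frac{\min\{N,b\}}{\rho_b}.$$
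The left side is $0$ for $b=0$ and $N$ for $b=\infty$. Every positive value of $b(w)$ is at least $B$, and $\rho_b$ increases with $b$. Hence, for $b=b(w)$, the left side is always at most $\min\{N,b\}/\rho_B$.

Substituting (9) into (10) and comparing with (8) yields $\mathsf{OPT}\le\mathsf{ALG}/\rho_B$. ∎
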